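\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\BRUE}{\mathsf{BRUE}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Tr}{\mathit{Tr}}

\title{A Short Proof of Exponential Simple Regret Reduction\\ in Online Planning with $\BRUE$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the analysis of $\BRUE$, the Monte-Carlo planning algorithm of Feldman and Domshlak for finite-horizon Markov decision processes. Their main theorem bounds its simple regret and its error probability by a function that decays exponentially in the number of iterations.

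Here we derive that theorem from the classical Hoeffding inequality, a union bound, and a short deterministic induction. The idea is to compare each estimate with the average value of the policies followed so far. Once the deeper levels of the search are fixed, this comparison involves only independent random variables. We recover the original explicit constants, and improve on them, for every horizon $H\ge2$. The printed theorem needs two corrections, concerning its gap parameter and its constants at $H=1$, and we show by example that both are necessary.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) $\langle S,A,\Tr,R\rangle$ consists of finite sets of states and actions, transition probabilities $\Tr(s,a,s')$, and rewards $R(s,a,s')$, which we take to lie in $[0,1]$. An online planner is given a state $s_0$ and a horizon $H$. It simulates the MDP until it is stopped, and must then name one action to execute at $s_0$.

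Let $A(s)$ be the set of actions applicable at $s$, and let $Q_h(s,a)$ be the largest expected reward obtainable in $h$ steps that begin with $a$ at $s$. The cost of choosing $a$ is its \emph{simple regret}
\[
\Delta_h[s,a]=\max_{a'\in A(s)}Q_h(s,a')-Q_h(s,a).
\]
A planner is judged by how quickly the expected simple regret of its recommendation, and the probability that this regret is positive, fall with the number of simulations.

Early Monte-Carlo planners include sparse sampling \citep{kearns}, which fixes its accuracy in advance, and $\mathsf{UCT}$ \citep{uct}, which can be stopped at any time but was introduced with only a polynomial error bound. In multi-armed bandits, by contrast, uniform exploration gives an exponential bound \citep{bubeck}. \citet{fd12} obtained an exponential bound for general MDPs with their algorithm $\BRUE$. The journal version of their work \citep{fd14a} bounds the regret in terms of the number of outcomes per action; see also the comparison by \citet{jonsson}. Exponential rates have since been studied for other planners, based on Bellman backups \citep{fd14b} or Boltzmann exploration \citep{painter}. For the related method of Monte-Carlo exploring starts, \citet{wang} give a simple backward induction that proves almost sure convergence, without a rate. For $\BRUE$ itself, we know of no analysis other than those of its authors.

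Our subject is Theorem~1 of \citet{fd12}, and all references to the original statement and proof are to that text. The original proof goes through four lemmas and four propositions. It relates the visit counts of a node to those of its descendants by negative-binomial tail bounds, develops a variant of the Hoeffding--Azuma inequality for sequences with vanishing bias, and carries two tail constants through the levels of the search. The proof below needs none of these steps. It consists of two short lemmas, and only one of them is probabilistic.

\section{Monte-Carlo Planning with $\BRUE$}

A \emph{node} of \emph{level} $h\in\{1,\dots,H\}$ is a pair $(s,h)$ such that $s$ is reachable from $s_0$ in exactly $H-h$ steps. An \emph{arm} of level $h$ is a triple $x=(s,h,a)$, where $(s,h)$ is a node and $a\in A(s)$. We write $Q(x)$ for $Q_h(s,a)$.

For each arm, $\BRUE$ stores the mean of the returns recorded for it, or $-\infty$ if there are none. The \emph{greedy policy} chooses, at each node, uniformly among the actions with the largest stored value. (Nodes are allocated only when needed, which has no effect on the samples.) The iterations fall into \emph{rounds} of length $H$. Iteration $(t,h)$, the $h$-th one in round $t$, simulates a trajectory from $s_0$ as follows.
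\begin{itemize}
\item \textsf{Exploration}: The first $H-h+1$ actions are chosen uniformly at random. The last of these choices is an arm $x$ of level $h$.
\item \textsf{Estimation}: The remaining $h-1$ actions are chosen by the greedy policy.
\item \textsf{Update}: The return, that is, the total reward from $x$ onwards, is recorded for $x$ and for no other arm.
\end{itemize}
A trajectory stops early if it reaches a sink, a state with no applicable action. If this happens before $x$ is chosen, nothing is recorded. When stopped, $\BRUE$ recommends the greedy choice at the root $(s_0,H)$.

Let $\pi_t$ be the greedy policy at the end of round $t$. We use three immediate consequences of the description.
\begin{description}
\item[(P1)] Iteration $(t,h)$ reads stored values only at levels below $h$, and writes only at level $h$.
\item[(P2)] Its estimation phase follows $\pi_t$, because the levels below $h$ have already received their updates for round $t$.
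\item[(P3)] The recommendation after $n\ge H$ iterations is drawn from $\pi_m(s_0,H)$, where $m=\lfloor n/H\rfloor$.
\end{description}

Let $\Qh_t(x)\in[0,h]$ be the value stored for an arm $x$ of level $h$ at the end of round $t$, with $-\infty$ replaced by $0$. This replacement is made only in the analysis. Since returns are nonnegative, every action that $\pi_t$ can choose at a node still maximizes $\Qh_t$ there.

\section{Upper Bounds on the Simple Regret of $\BRUE$}

We write $r_n$ for the simple regret of the action recommended after $n$ iterations. The bounds depend on $H$ and on three further parameters.
\begin{itemize}
\item[$K$] is the largest number of actions applicable in a state.
\item[$p$] is the smallest positive transition probability.
\item[$d$] is any number in $(0,1]$ such that $\Delta_H[s_0,a]\ge d$ for every sub-optimal $a\in A(s_0)$.
\end{itemize}
Optimal actions need not be unique. We state the theorem and the two lemmas behind it here, and prove all three in Appendix~\ref{app:main}.

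\begin{theorem}\label{thm:main}
For every MDP with rewards in $[0,1]$, every horizon $H\ge1$, and every $n\ge H$, the recommendation of $\BRUE$ satisfies
\begin{equation}\label{eq:main}
\PP\{r_n>0\}\le c\,e^{-c'n}
\qquad\text{and}\qquad
\EE r_n\le Hc\,e^{-c'n},
\end{equation}
where
\begin{equation}\label{eq:new}
c=\frac{4H(3^H-1)^2K^{3H}}{d^2p^{3H-3}},
\qquad
c'=\frac{3d^2p^{2H-2}}{2H(3^H-1)^2K^{2H}}.
\end{equation}
For $H\ge2$, Eq.~\ref{eq:main} also holds with the constants of \citet{fd12},
\begin{equation}\label{eq:old}
c=\frac{4K^{3H^2-2H}(H!)^3\,24^{H-1}16^{(H-1)^2}\prod_{h=1}^{H-1}(h!)^4}{d^{2H^2-4H+2}\,p^{3H^2-3H}},
\qquad
c'=\frac{3d^{2H-2}p^{2H-1}}{2H\,16^{H-1}(H!)^2K^{2H}}.
\end{equation}
\end{theorem}

This statement corrects the printed one in two places. First, \citet{fd12} define $d$ as the smallest gap between the best and second-best actions with \emph{one} step to go, but their proof uses it as a lower bound on the gaps at \emph{all} levels, the root included. Any such lower bound is admissible above, so Theorem~\ref{thm:main} contains the theorem under the hypothesis that their proof uses. Second, at $H=1$ the constants in Eq.~\ref{eq:old} do not involve $d$, and Eq.~\ref{eq:new} must be used instead. The following proposition, proved in Appendix~\ref{app:examples}, shows that neither correction can be avoided.

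\begin{proposition}\label{prop:examples}
For each $H\in\{1,2\}$ and $n\ge2$, there is an MDP with $K=2$, $p=1/2$, and a unique optimal policy, on which $\PP\{r_n>0\}\ge1/4$ and $\EE r_n\ge1/(16n)$. In the MDPs for $H=2$, all gaps with one step to go equal $1/4$.
\end{proposition}

For large $n$, the case $H=1$ contradicts Eq.~\ref{eq:old}, which there gives $c=8$ and $c'=3/16$. The case $H=2$ excludes all constants that depend only on $p$, $K$, $H$, and the one-step gap.

We turn to the proof of Theorem~\ref{thm:main}. As \citet{fd12} explain, the returns recorded for an arm $x$ are biased as estimates of $Q(x)$, and they are dependent. We treat these two obstacles separately. Let $Q^\pi(x)$ be the expected return of playing $x$ and then following the policy $\pi$, and define
\[
\Qb_t(x)=\frac1t\sum_{u=1}^{t}Q^{\pi_u}(x).
\]
The average is over all rounds, whether or not they sampled $x$. This is why we never have to bound a visit count.

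Let $q_x$ be the probability that a trajectory with uniformly random actions plays the arm $x$. If $x$ has level $h$, then a single path to it already gives
\begin{equation}\label{eq:q}
q_x\ \ge\ \frac{p^{H-h}}{K^{H-h+1}}\ \ge\ q,
\qquad\text{where } q=\frac{p^{H-1}}{K^H}.
\end{equation}
By (P1), level $h$ never influences the levels below it. We may therefore condition on their entire evolution, future included, and the iterations of level $h$ then become independent. This removes the dependence.

\begin{lemma}[Sampling error]\label{lem:noise}
For every arm $x$ of level $h$, every $t\ge1$, and every $\delta>0$,
\[
\PP\bigl\{|\Qh_t(x)-\Qb_t(x)|\ge h\delta\bigr\}\le2e^{-2q^2\delta^2t}.
\]
\end{lemma}

The remaining bias $Q(x)-\Qb_t(x)$ is a time average of regrets incurred at lower levels. Averaging a bound of order $1/\sqrt t$ over time at most doubles it, so the bias can be controlled deterministically.

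\begin{lemma}[Error propagation]\label{lem:bias}
Let $w>0$ and $m\ge1$. Consider a run of $\BRUE$ in which
\begin{equation}\label{eq:good}
|\Qh_t(x)-\Qb_t(x)|<\frac{hw}{\sqrt t}
\qquad\text{for all arms $x=(s,h,a)$ and all $1\le t\le m$.}
\end{equation}
Then, for all $1\le t\le m$, every action $a$ that $\pi_t$ can choose at a node $(s,h)$ satisfies
\[
\Delta_h[s,a]<(3^h-1)\frac{w}{\sqrt t}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by choosing $w$ so that the last bound equals $d$ at the root in round $m$, and applying a union bound to Eq.~\ref{eq:good}.

Several ingredients come from earlier work. Induction on the level is used in the original proof, whose authors also stress the importance of local updates. The telescoping identity in the proof of Lemma~\ref{lem:bias} is their Proposition~12, a form of the performance difference lemma of \citet{kakade}. Viewing Monte-Carlo estimates as noisy averages of the values of past greedy policies is familiar from optimistic policy iteration \citep{tsitsiklis}. Propagating errors of order $1/\sqrt t$ on a single good event is standard in episodic reinforcement learning \citep[e.g.,][]{jin}. Our contribution is to see that conditioning on the lower levels and centering at $\Qb_t$ make these elementary tools sufficient for $\BRUE$.

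\section{Bounds in Terms of the Branching Factors}

This section is not needed for Theorem~\ref{thm:main}. It shows that the dependence on $p$ is not a cost of the simpler argument. Let $B$ be the largest number of possible outcomes of an action, and put $M=K(KB)^{H-1}$. Letting the tolerance in Eq.~\ref{eq:good} vary with the node gives the following bound, proved in Appendix~\ref{app:branching}.

\begin{theorem}\label{thm:branching}
In the setting of Theorem~\ref{thm:main}, with $m=\lfloor n/H\rfloor$, every $\varepsilon>0$ satisfies
\[
\PP\{r_n\ge\varepsilon\}\le2mHM\exp\left(-\frac{\varepsilon^2m}{2\cdot9^HM}\right).
\]
\end{theorem}

With $\varepsilon=d$, this bounds the error probability in terms of $B$, $K$, $H$, and the gap, as \citet{fd14a} also do. We have not compared its constants with theirs.

\section{Summary}

We have proved the exponential bounds for $\BRUE$ by splitting each estimation error into a sampling error and a bias. The first is controlled by a sum of conditionally independent terms, and the second by a deterministic recursion. The resulting exponent is quadratic in the gap for every horizon, and only the gap at the root enters.

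Our argument leaves two questions open. One is whether the loss of a factor $3$ per level in Lemma~\ref{lem:bias} reflects the actual behavior of $\BRUE$. The other is whether an equally short analysis exists for the permissive variant in the experiments of \citet{fd12}. That variant also updates ancestors of the explored arm, and so violates (P1).

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof uses one outside result.

\begin{fact}[\citealp{hoeffding}]\label{fact:hoeffding}
Let $Z$ be a sum of $t$ independent random variables, each confined to an interval of length $h$. For every $y>0$, both $\PP\{Z-\EE Z\ge y\}$ and $\PP\{Z-\EE Z\le-y\}$ are at most $e^{-2y^2/(th^2)}$.
\end{fact}

\subsection*{Proof of Lemma~\ref{lem:noise}}

Give each iteration its own independent random seed. By (P1), the values stored below level $h$ are, at all times, functions of the seeds of the iterations $(u,i)$ with $i<h$. Condition on all these seeds. This fixes every policy $\pi_u$ below level $h$, and hence fixes $\Qb_t(x)$. The trajectory of iteration $(u,h)$ now depends only on its own seed, so these trajectories are independent. Iteration $(u,h)$ updates $x$ with probability $q_x$. Given that it does, the recorded return $X_u\in[0,h]$ has mean $Q^{\pi_u}(x)$, by (P2).

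For $b\in[0,h]$, set $Z_u=X_u-b$ if iteration $(u,h)$ updates $x$, and $Z_u=0$ otherwise. The $Z_u$ are independent and lie in $[-b,h-b]$. Let $Z=Z_1+\dots+Z_t$, and let $N\ge0$ be the number of updates of $x$ in the first $t$ rounds. Then
\[
Z=N\bigl(\Qh_t(x)-b\bigr)
\qquad\text{and}\qquad
\EE Z=q_xt\bigl(\Qb_t(x)-b\bigr).
\]
Take $b=\Qb_t(x)+h\delta$. If $b>h$, the event $\Qh_t(x)\ge b$ is empty. Otherwise, Fact~\ref{fact:hoeffding} gives
\[
\PP\{\Qh_t(x)\ge b\}\le\PP\{Z\ge0\}=\PP\{Z-\EE Z\ge q_xth\delta\}\le e^{-2q_x^2\delta^2t}.
\]
Similarly, for $b=\Qb_t(x)-h\delta$, the event $\Qh_t(x)\le b$ is empty if $b<0$, and otherwise implies $Z\le0$, which obeys the same bound. Add the two bounds, use $q_x\ge q$, and average over the conditioning. \qed

\subsection*{Proof of Lemma~\ref{lem:bias}}

Fix a policy $\pi$ and an arm $x$ of level $h$, and let $x'=(s',h-1,a')$ be the random arm played after $x$ under $\pi$. The first reward cancels in the difference $Q(x)-Q^\pi(x)$, leaving
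\[
Q(x)-Q^\pi(x)=\EE\bigl[\Delta_{h-1}[s',a']+Q(x')-Q^\pi(x')\bigr],
\]
where the bracket is $0$ if the trajectory has ended. Iterating, $Q(x)-Q^\pi(x)$ is the expected sum of the simple regrets of the actions that $\pi$ takes after $x$.

We use induction on $h$. Assume the claim at all levels $i<h$, which is no assumption when $h=1$. Then every arm $x$ of level $h$ and every $u\le m$ satisfy
\begin{equation}\label{eq:loss}
0\le Q(x)-Q^{\pi_u}(x)\le\sum_{i=1}^{h-1}(3^i-1)\frac{w}{\sqrt u}=\frac{3^h-1-2h}{2}\cdot\frac{w}{\sqrt u}.
\end{equation}
For $t\le m$, average over $u\le t$ and use $\sum_{u\le t}u^{-1/2}\le2\sqrt t$ to get
\begin{equation}\label{eq:bias}
0\le Q(x)-\Qb_t(x)\le(3^h-1-2h)\frac{w}{\sqrt t}.
\end{equation}
Now let $x=(s,h,a)$ be an arm that $\pi_t$ can choose, and let $x^*$ be an optimal arm at the same node. Since $\Qh_t(x^*)\le\Qh_t(x)$, Eq.~\ref{eq:good} gives $\Qb_t(x^*)-\Qb_t(x)<2hw/\sqrt t$. Applying Eq.~\ref{eq:bias} to both arms,
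\[
\Delta_h[s,a]=Q(x^*)-Q(x)\le(3^h-1-2h)\frac{w}{\sqrt t}+\Qb_t(x^*)-\Qb_t(x)<(3^h-1)\frac{w}{\sqrt t}.
\]
This completes the induction. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Put
\[
m=\lfloor n/H\rfloor,\qquad w=\frac{d\sqrt m}{3^H-1},\qquad \kappa=\Bigl(\frac{qd}{3^H-1}\Bigr)^2\le\frac14.
\]
If Eq.~\ref{eq:good} holds, then Lemma~\ref{lem:bias} and (P3) give $r_n<d$, and hence $r_n=0$. By Lemma~\ref{lem:noise} with $\delta=w/\sqrt t$, each inequality in Eq.~\ref{eq:good} fails with probability at most $2e^{-2\kappa m}$. The probabilities $q_x$ of the arms of one level sum to at most $1$, so by Eq.~\ref{eq:q} there are at most $H/q$ arms in total. Therefore
\[
\PP\{r_n>0\}\le\frac{2Hm}{q}\,e^{-2\kappa m}
\le\frac{4H}{eq\kappa}\,e^{-3\kappa m/2}
\le\frac{4H}{q\kappa}\,e^{-3\kappa n/(2H)}.
\]
The second step uses $ey\le e^y$ with $y=\kappa m/2$, and the third uses $m\ge n/H-1$ and $3\kappa/2\le1$. Substituting $q$ and $\kappa$ gives the constants in Eq.~\ref{eq:new}. The bound on $\EE r_n$ follows from $r_n\le H$.

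It remains to compare the constants for $H\ge2$. We have $3^H-1\le4^{H-1}H!$, since equality holds at $H=2$ and each increment of $H$ multiplies the left side by at most $4$. The constants in Eq.~\ref{eq:new} thus satisfy
\[
c\le\frac{4K^{3H}(H!)^3\,16^{H-1}}{d^2p^{3H-3}},
\qquad
c'\ge\frac{3d^2p^{2H-2}}{2H\,16^{H-1}(H!)^2K^{2H}}.
\]
For $H\ge2$, each exponent of $K$, $d$, and $p$ here is at most the corresponding exponent in Eq.~\ref{eq:old}. Since $d,p\le1\le K$ and $16^{H-1}\le24^{H-1}$, passing to Eq.~\ref{eq:old} can only increase $c$ and decrease $c'$. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Let $\eta=1/(4n)$. The root has two actions. Action $a$ has two equally likely outcomes, with rewards $0$ and $1$. Action $b$ is deterministic. For $H=1$, it pays $1/2+\eta$. For $H=2$, it pays $1/4$ and leads to a state with two deterministic actions, which pay $\eta$ and $1/4+\eta$. All other transitions lead to states whose only action is a self-loop with reward $0$. In both cases $\Delta_H[s_0,a]=\eta$, and no return of $b$ exceeds $1/2+\eta$. For $H=2$, both states that offer a choice have one-step gap $1/4$.

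The number $N\le n$ of returns recorded for $a$ is binomial with parameters $\lfloor n/H\rfloor\ge1$ and $1/2$, so it is odd with probability $1/2$. Given an odd $N$, the mean of these returns exceeds $1/2$ with probability $1/2$, by symmetry. It is then at least $1/2+1/(2N)>1/2+\eta$, and $a$ is recommended. Hence $\PP\{r_n=\eta\}\ge1/4$, which gives both bounds. \qed

\section{Proof of Theorem~\ref{thm:branching}}\label{app:branching}

We first replace the bound of Lemma~\ref{lem:noise} by
\begin{equation}\label{eq:sharp}
\PP\bigl\{|\Qh_t(x)-\Qb_t(x)|\ge h\delta\bigr\}\le2e^{-q_x\delta^2t/2}.
\end{equation}
The event is empty for $\delta>1$, so let $\delta\le1$. Keep the conditioning and the notation from the proof of that lemma. Let $\nu_u$ be the law of $X_u$ given that $x$ is updated, and let $\nu=\frac1t\sum_{u\le t}\nu_u$, which has mean $\Qb_t(x)$. Hoeffding's lemma \citep{hoeffding} states that $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2h^2/8}$ for every real $\lambda$ and every random variable $X\in[0,h]$. With $b=\Qb_t(x)\pm h\delta$ and $\lambda=\pm4\delta/h$, taking the same sign in both, it gives $\EE_\nu e^{\lambda(X-b)}\le e^{-2\delta^2}\le1-\delta^2/2$. By Markov's inequality, independence, and $1+y\le e^y$,
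\[
\PP\{\lambda Z\ge0\}\le\prod_{u=1}^t\Bigl(1+q_x\bigl(\EE_{\nu_u}e^{\lambda(X-b)}-1\bigr)\Bigr)
\le\exp\Bigl(q_xt\bigl(\EE_\nu e^{\lambda(X-b)}-1\bigr)\Bigr)\le e^{-q_x\delta^2t/2}.
\]
The two choices of sign prove Eq.~\ref{eq:sharp}.

Next, $q_x$ is the same for all arms $x$ of a node $(s,h)$. Define $f(s,h)=\sqrt{(KB)^{h-1}/q_x}$, with $f=0$ at sinks. (A factor $\sqrt{KB}$ per level also appears in the analysis of a different planner by \citealp{jonsson}.) If $x=(s,h,a)$ with $h\ge2$, and $x'$ is an arm at $(s',h-1)$, then $q_{x'}\ge q_x\Tr(s,a,s')/K$. By the Cauchy--Schwarz inequality,
\[
\sum_{s'}\Tr(s,a,s')f(s',h-1)\le\frac{f(s,h)}{\sqrt B}\sum_{s'}\sqrt{\Tr(s,a,s')}\le f(s,h).
\]
Thus the expectation of $f$ does not increase along a trajectory, under any policy. It follows that Lemma~\ref{lem:bias} holds with $wf(s,h)$ in place of $w$, in both hypothesis and conclusion. Indeed, by the induction hypothesis, the expected regret that $\pi_u$ incurs at level $i<h$ after $x$ is at most $(3^i-1)wf(s,h)/\sqrt u$. This gives Eq.~\ref{eq:loss} with the same replacement, and the rest of that proof involves only the node $(s,h)$.

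Finally, take $w=3^{-H}\varepsilon\sqrt{m/M}$. Since $f(s_0,H)\le\sqrt M$, the modified hypothesis implies $r_n<\varepsilon$. That hypothesis consists of at most $mHM$ inequalities, because each level has at most $M$ arms. By Eq.~\ref{eq:sharp} and $q_xf(s,h)^2\ge1$, each of them fails with probability at most $2e^{-w^2/2}$. A union bound completes the proof. \qed

\end{document}
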